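\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathrm{F}}
\newcommand{\aM}{\alpha_{\mathrm{M}}}
\newcommand{\yM}{y_{\mathrm{M}}}
\newcommand{\uM}{u_{\mathrm{M}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Short Proof of the Last-Batch Deviation Bound for Subspace Identification with Designed Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, He and Zhao estimate the Markov parameters of a linear system by averaging $N$ closed-form batch estimates. Their main theorem assumes bounded noise and an input design that keeps the inverse data matrix bounded. It states that the maximum identification deviation, taken over the outcomes of the last batch, is $\mathcal{O}(1/N)$. Their proof converts process noise into input noise and linearizes a matrix inverse. We give a short proof that needs neither step. By the Cayley--Hamilton theorem, the error of a batch is exactly a noise matrix times the matrix that the design keeps bounded. The theorem then follows from the triangle inequality, with no term neglected and without minimality of the system. The same identity gives their consistency theorem in the sense in which they derive it: to first order in the noise, with noise-free data independent of the noise. We also show that the deviation over all batches need not vanish, and that the design constraints alone do not give exact consistency.
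\end{abstract}

\begin{IEEEkeywords}
System identification, subspace method, input design, Markov parameters, bounded noise.
\end{IEEEkeywords}

\section{Introduction}
A model identified from measurements inherits their noise. For a linear system, a convenient place to measure this effect is the Markov parameter matrix, which does not depend on the state coordinates. When the input can be chosen, one may try to choose it so that the estimate of this matrix is insensitive to the noise.

Mao, He and Zhao \cite{mhz} propose such a scheme. They split the data into $N$ batches, invert a matrix of Hankel blocks in each batch, and average the resulting estimates. The input is designed online, subject to a bound on the inverse. Their main result \cite[Theorem 8]{mhz} is that the maximum identification deviation is $\mathcal{O}(1/N)$. A companion result \cite[Theorem 7]{mhz} concerns the identification error.

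\subsection{Motivation}
The argument of \cite{mhz} compares two noisy estimates with each other, so it must track how a matrix inverse responds to noise. First, controllability is invoked to replace process noise by input noise. Second, the inverse is differentiated entry by entry and the quadratic noise terms are dropped. Third, the two sums that remain are estimated separately.

These steps can be avoided by comparing each estimate with the true value. The noisy data matrix then cancels against its own inverse, and no inverse has to be perturbed.

\subsection{Contribution}
The results are as follows.
\begin{itemize}
\item We prove the $\mathcal{O}(1/N)$ bound for the deviation as defined in \cite[Appendix G]{mhz}, where the last batch varies. The hypotheses are bounded noise and one consequence of the design constraint of \cite{mhz}. The whole argument is Lemma \ref{lem} and Theorem \ref{main}. It applies to the estimator itself rather than to its linearization, and it allows feedback in the input.
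\item We derive the error bounds of \cite[Theorem 7]{mhz} for the part of the error that is linear in the noise. As in \cite{mhz}, the noise is white and independent of the noise-free data. For bounded noise and bounded inverses, we also bound the neglected part.
\item We show that the rate $1/N$ is sharp for a nonzero Markov parameter matrix, and that it fails if all batches vary. An example shows that the neglected part of the error can leave a permanent bias.
\end{itemize}
We do not address the existence or optimality of the designed input, or the comparison with white-noise input in \cite{mhz}.

Section \ref{related} reviews earlier work, and Section \ref{prelim} sets up the problem. Section \ref{proof} proves the main theorem. Sections \ref{perf} and \ref{example} contain the complementary results, and Section \ref{concl} concludes.

\section{Related Work}\label{related}
We know of no proof of the deviation theorem other than the one in \cite{mhz}. The tools used here are known, and they come from three lines of work.

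\subsubsection{Elimination of the State}
Passing from a state-space model to an input-output recursion by the Cayley--Hamilton theorem is classical \cite{kailath}. Subtracting a combination of past outputs also underlies the finite-sample analyses in \cite{sbr,blmy}. The noise-free version of relation \eqref{regression} below is obtained in \cite[Appendix B]{mhz} from observability.

\subsubsection{Data-Driven Prediction}
Impulse responses are computed from noise-free Hankel data in \cite{mwrd}. The closest precedent for our argument is the error decomposition of Yin, Iannelli and Smith \cite[eq.\ (27)]{yis}, who credit an idea from \cite{bkma}. For output noise, they write the error of a data-driven predictor as noise matrices acting on the vector that combines the data columns. Lemma \ref{lem} is an identity of this kind that also covers input and process noise. The norm of the combining vector serves as an input design criterion in \cite{iys}. For sufficiently small bounded noise, error bounds computable from the data are given in \cite{kmo}.

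\subsubsection{Limits of Identification}
Bounded noise can make two different plants produce the same data. This is a standard source of lower bounds in worst-case identification \cite{dtt}, and Theorem \ref{lower} is an instance of it. Bias caused by noisy regressors, as in Section \ref{example}, is familiar from errors-in-variables problems \cite{soderstrom}.

What this paper adds is the observation that one exact identity replaces the perturbation analysis of \cite{mhz}. Table \ref{compare} compares the two routes.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the deviation bound}
\label{compare}
\begin{tabular}{lcc}
\toprule
Ingredient & \cite{mhz} & Here\\
\midrule
Elimination of the state & by observability & by Cayley--Hamilton\\
Conversion of process noise & by controllability & not needed\\
Expansion of the inverse & to first order & not needed\\
Bound on the output & used & not needed\\
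Bound on the inverse & all columns & last $r$ columns\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}\label{prelim}

\subsection{Basic Model and Problem Formulation}
Consider the system
\begin{equation}\label{model}
\begin{aligned}
x(k+1)&=Ax(k)+B\big(u(k)-e(k)\big)+v(k),\\
y(k)&=Cx(k)+w(k),
\end{aligned}
\end{equation}
with $x(k)\in\mathbb{R}^m$, $u(k)\in\mathbb{R}^p$ and $y(k)\in\mathbb{R}^n$. The signals $u,y$ are recorded, and $v,e,w$ are the process, input and output noise. The cases $e=0$ and $v=0$ are the two models used in \cite{mhz}.

Fix integers $h\geqslant m$ and $t\geqslant1$, and put
\[
d=h+t,\qquad s=hn+dp,\qquad r=tp.
\]
The quantity to be identified is
\[
G=[CA^{t-1}B,\ \dots,\ CAB,\ CB]\in\mathbb{R}^{n\times r}.
\]
Writing $\col$ for vertical stacking, let
\[
z(k)=\col\big(y(k),\dots,y(k{+}h{-}1),u(k),\dots,u(k{+}d{-}1)\big).
\]
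Batch $i\geqslant1$ starts at time $k_i=(i-1)s$ and consists of
\begin{align*}
L_i&=[z(k_i),\ \dots,\ z(k_i+s-1)]\in\mathbb{R}^{s\times s},\\
Y_i&=[y(k_i+d),\ \dots,\ y(k_i+d+s-1)]\in\mathbb{R}^{n\times s}.
\end{align*}
Its \emph{window} is the set of times $k_i,\dots,k_i+d+s-1$. An \emph{outcome} of the batch is a trajectory of \eqref{model} on this window that can occur under the input design and the admissible noise.

\begin{itemize}
\item \textbf{Subspace identification.} Let $S=\col(0,I_r)\in\mathbb{R}^{s\times r}$, and let $\dagger$ denote the Moore--Penrose inverse. The estimator of \cite[eq.\ (4)]{mhz} is\footnote{The value $r=hnp$ is printed in \cite{mhz}, but $r$ must be the number of columns of $G$. We index the batches from $1$ to $N$, as in \cite[Appendix F]{mhz}.}
\begin{equation}\label{estimator}
K_i=L_i^{\dagger}S,\quad G_i=Y_iK_i,\quad \hat G_N=\frac1N\sum_{i=1}^N G_i.
\end{equation}
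\item \textbf{Maximum identification deviation.} Following \cite[Appendix G]{mhz}, hold $G_1,\dots,G_{N-1}$ fixed and define
\begin{equation}\label{DN}
D_N=\sup\|\hat G_N-\hat G_N'\|_\F=\frac1N\sup\|G_N-G_N'\|_\F,
\end{equation}
where the supremum is over pairs of outcomes of batch $N$.
\end{itemize}
The statement to be proved is $D_N=\mathcal{O}(1/N)$. We write $J_N$ for the supremum of $\|\hat G_N-\hat G_N'\|_\F$ when the outcomes of all $N$ batches vary.

\subsection{Notations and Assumptions}
Let $\xi(k)=\col(v(k),e(k),w(k))$. For a vector or matrix $M$, let $|M|$ be the largest absolute value of an entry. Thus $|MM'|\leqslant s|M||M'|$ when $M$ has $s$ columns, and $\|M\|_\F\leqslant\sqrt{nr}\,|M|$ when $M$ is $n\times r$.

\begin{assumption}\label{noise}
$|\xi(k)|\leqslant\delta$ for all $k$.
\end{assumption}

\begin{assumption}\label{design}
Every outcome under consideration satisfies $L_iK_i=S$ and $|K_i|\leqslant\aM$, where $\aM$ is a constant.
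\end{assumption}

Both assumptions hold in the setting of \cite[Theorem 8]{mhz}. The first is part of \cite[Assumption 3]{mhz}. For the second, the input in \cite{mhz} is chosen from a feasible set \cite[eq.\ (19)]{mhz} on which $L_i^{-1}$ exists and $|L_i^{-1}|\leqslant\aM$ for all admissible noise. The remark following that theorem makes this bound an explicit condition. In that case $K_i$ consists of the last $r$ columns of $L_i^{-1}$, which gives Assumption \ref{design}.

\section{Subspace Identification and Maximum Identification Deviation}\label{proof}
We first compute the error of one batch and then bound the deviation.

\subsection{Exact Error of One Batch}

\begin{lemma}\label{lem}
There is a matrix $\Gamma$, depending only on $A,B,C,h,t$, with the following property. Let $E_i\in\mathbb{R}^{n\times s}$ have the columns
\[
\Gamma\col\big(\xi(k),\dots,\xi(k+d)\big),\qquad k_i\leqslant k<k_i+s.
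\]
Then every trajectory of \eqref{model} with $L_iK_i=S$ satisfies
\begin{equation}\label{identity}
G_i-G=E_iK_i.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\nu=v-Be$. Iterating \eqref{model} gives
\begin{multline*}
y(k+j)=CA^jx(k)+w(k+j)\\
+\sum_{l=0}^{j-1}CA^{j-1-l}\big(Bu(k+l)+\nu(k+l)\big).
\end{multline*}
Since $h\geqslant m$, the Cayley--Hamilton theorem provides scalars $a_j$ with $A^d=\sum_{j=0}^{h-1}a_jA^j$. Hence $x(k)$ cancels in
\[
y(k+d)-\sum_{j=0}^{h-1}a_j\,y(k+j).
\]
What remains is a fixed linear function of $u(k),\dots,u(k+d-1)$ and $\xi(k),\dots,\xi(k+d)$. Let $\Gamma$ be its coefficient matrix on the noise. The last $t$ of these inputs enter only through $y(k+d)$, so their coefficient matrix is $G$. Moving the past outputs to the other side and collecting the $s$ columns, we obtain
\begin{equation}\label{regression}
Y_i=\Theta L_i+E_i,\qquad \Theta S=G,
\end{equation}
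for a fixed matrix $\Theta$. Multiplying on the right by $K_i$ gives \eqref{identity}.
\end{IEEEproof}

Without noise, \eqref{identity} says that $G_i=G$. For invertible $L_i$, this is the closed-form expression of \cite[Theorem 1]{mhz}.

\subsection{Maximum Identification Deviation}
Let $\gamma$ be the largest absolute row sum of $\Gamma$, and put
\[
c=\sqrt{nr}\,s\,\gamma\,\aM.
\]

\begin{theorem}\label{main}
Under Assumptions \ref{noise} and \ref{design}, every outcome satisfies $\|G_i-G\|_\F\leqslant c\delta$, and
\[
D_N\leqslant\frac{2c\delta}{N}\qquad\text{for all }N\geqslant1.
\]
\end{theorem}

\begin{IEEEproof}
We have $|E_i|\leqslant\gamma\delta$ and $|K_i|\leqslant\aM$. By \eqref{identity}, $|G_i-G|\leqslant s\gamma\aM\delta$, so $\|G_i-G\|_\F\leqslant c\delta$. Any two values of $G_N$ are therefore at most $2c\delta$ apart, and \eqref{DN} gives the claim.
\end{IEEEproof}

This proves \cite[Theorem 8]{mhz}. The argument treats each trajectory separately, so the input may depend on the outputs in any way. It places no condition on stability, minimality, the initial state or the distribution of the noise.

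\begin{remark}
By the same argument, changing $q$ batch estimates moves $\hat G_N$ by at most $2qc\delta/N$. The case $q=2$ allows $G_{N-1}$ to change as well, through the overlap of consecutive windows. The case $q=N$ gives $J_N\leqslant2c\delta$.
\end{remark}

\begin{remark}
The constant can be expressed through the design thresholds, as it is in \cite{mhz}. Take $v=0$, and let $Y_i^*,L_i^*$ be built from the noise-free signals $u^*=u-e$ and $y^*=y-w$. Suppose that $|Y_i^*|\leqslant\yM$ and $|(L_i^*)^{-1}|\leqslant\aM$. By \eqref{regression},
\[
\Theta=Y_i^*(L_i^*)^{-1},\qquad E_i=(Y_i-Y_i^*)-\Theta(L_i-L_i^*).
\]
Hence $|E_i|\leqslant(1+s^2\aM\yM)\delta$, and the proof above yields
\[
D_N\leqslant\frac{2\delta}{N}\sqrt{nr}\,s\,\aM\big(1+s^2\aM\yM\big).
\]
Up to factors that depend only on the dimensions, this is the first-order estimate in \cite[Appendix G]{mhz}, now without approximation.
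\end{remark}

\begin{remark}
If only the order in $N$ is wanted and $|Y_N|\leqslant\yM$, then $|G_N|\leqslant s\yM\aM$ and \eqref{DN} already suffice. Lemma \ref{lem} supplies the factor $\delta$, centers the estimates at $G$, and removes the output bound.
\end{remark}

\section{Performance Analysis}\label{perf}
This section treats the identification error and the sharpness of Theorem \ref{main}. As in the statistical analysis of \cite{mhz}, we take $v=0$, so that the data are $u=u^*+e$ and $y=y^*+w$. Again $L_i^*$ is built from $(u^*,y^*)$. When it is invertible, we put $K_i^*=(L_i^*)^{-1}S$.

\subsection{Convergence of the Identification Error}
By convention, \cite[Assumption 3]{mhz} discards terms that are quadratic in the noise. Since $E_i$ is linear in the noise, \eqref{identity} shows that the retained part of $\hat G_N-G$ is
\[
M_N=\frac1N\sum_{i=1}^NE_iK_i^*.
\]

\begin{assumption}\label{white}
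The noise has zero mean and is uncorrelated across time, with $\E\,\xi(k)\xi(k)^\top\preceq\sigma^2I$ for some $\sigma>0$. The family $(L_i^*)_{i\geqslant1}$ is independent of the noise. Each $L_i^*$ is invertible, with $|(L_i^*)^{-1}|\leqslant\aM$.
\end{assumption}

This independence is also used in \cite[Appendix F]{mhz}. It is a real restriction, because a design that reacts to measured outputs need not satisfy it.

\begin{theorem}\label{error}
Let Assumption \ref{white} hold, and put $c_1=2c^2\sigma^2$ and $c_2=\sqrt{2\ln(2nr)}$.
\begin{enumerate}
\item[i)] $\E\|M_N\|_\F^2\leqslant c_1/N$. If Assumption \ref{noise} also holds, then $M_N\to0$ almost surely.
\item[ii)] If the noise is jointly Gaussian, then for all $\tau\geqslant0$,
\[
\Pr\Big\{\|M_N\|_\F^2\leqslant\frac{c_1}{N}(c_2+\tau)^2\Big\}>1-2e^{-\tau^2/2}.
\]
\item[iii)] If Assumption \ref{noise} holds and every $L_i$ is invertible with $|L_i^{-1}|\leqslant\aM$, then
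\[
\|\hat G_N-G-M_N\|_\F\leqslant c\,s^2\aM\,\delta^2.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

Parts i) and ii) are the conclusions of \cite[Theorem 7]{mhz} under that paper's first-order convention. Part iii) bounds what the convention leaves out.

\subsection{Sharpness of the Deviation Bound}

\begin{theorem}\label{lower}
Fix a noise-free trajectory with $|u^*(k)|\leqslant\uM$ for all $k$ and with every $L_i^*$ invertible. Let $e,w$ range over all sequences bounded by $\delta$. Then, for all $N$,
\[
D_N\geqslant\frac1N\,\frac{\delta\|G\|_\F}{\uM+\delta},\qquad
J_N\geqslant\frac{\delta\|G\|_\F}{\uM+\delta}.
\]
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

For $G\neq0$ and $\delta>0$, the order $1/N$ in Theorem \ref{main} is therefore sharp, and $J_N$ does not tend to zero. So the last-batch definition \eqref{DN} cannot be replaced by the deviation over the whole record.

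\section{An Illustrative Example}\label{example}
We show that the remainder in Theorem \ref{error} iii) can persist. Take the scalar system $A=0$, $B=C=1$, with $x(0)=1$ and $h=t=1$. Then $s=3$ and $G=1$. Let the input repeat the pattern $1,0,1$, and let $v=e=0$. Let the $w(k)$ be independent and equal to $\pm\delta$ with equal probability, where $0<\delta\leqslant1/2$.

With $w_j=w(k_i+j)$, the data of batch $i$ are
\begin{gather*}
L_i=\begin{bmatrix}1+w_0&1+w_1&w_2\\1&0&1\\0&1&1\end{bmatrix},\\
Y_i=[\,w_2,\ \ 1+w_3,\ \ 1+w_4\,].
\end{gather*}
Here $-\det L_i=2+w_0+w_1-w_2\geqslant1/2$. Thus the input, the output and $L_i^{-1}$ are uniformly bounded, and Assumptions \ref{noise}--\ref{white} hold. Solving $L_iK_i=S$ gives
\[
K_i=\col(-\theta,\,1-\theta,\,\theta),\qquad
\theta=\frac{1+w_1}{2+w_0+w_1-w_2},
\]
so $G_i=1-\theta w_2+(1-\theta)w_3+\theta w_4$. The last two terms have zero mean. Averaging over $w_2=\pm\delta$ gives
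\[
1-\E G_i=\delta^2\,\E\,\frac{1+w_1}{(2+w_0+w_1)^2-\delta^2}\geqslant\frac{\delta^2}{9},
\]
because the denominator lies in $(0,9)$ and the numerator is positive with mean $1$.

The $G_i$ are bounded and identically distributed, and those whose indices have the same parity are independent. The strong law of large numbers, applied to each parity, yields
\[
\hat G_N\to\E G_1\leqslant G-\delta^2/9\qquad\text{almost surely}.
\]
Exact consistency therefore does not follow from these assumptions. We do not claim that this input minimizes the design cost of \cite{mhz}.

\section{Conclusion}\label{concl}
Under bounded noise and the design constraint, the last-batch deviation theorem of \cite{mhz} follows from the identity $G_i-G=E_iK_i$ and the triangle inequality. For white noise independent of the noise-free data, the same identity gives the first-order error bounds. Two questions remain: i) when an online design can maintain Assumption \ref{design} for an unknown plant, and ii) whether such a design can also remove the quadratic bias.

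\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{error}}
Condition on $(L_i^*)_{i\geqslant1}$, which leaves the law of the noise unchanged. Let $\Xi$ stack all noise samples in the first $N$ windows, and fix one of the $nr$ matrix positions. The entry of $E_iK_i^*$ in this position is $b_i^\top\Xi$, where $b_i$ is supported on window $i$ and
\[
\|b_i\|_2\leqslant\|b_i\|_1\leqslant s\gamma\aM.
\]
Since $d<s$, each time lies in at most two windows. Hence
\[
\Big\|\sum_{i=1}^Nb_i\Big\|_2^2\leqslant2\sum_{i=1}^N\|b_i\|_2^2\leqslant2N(s\gamma\aM)^2.
\]
The covariance of $\Xi$ is at most $\sigma^2I$. So each entry of $M_N$ has mean zero and variance at most $c_1/(nrN)$.

i) Summing over the entries gives $\E\|M_N\|_\F^2\leqslant c_1/N$. For almost sure convergence we use the classical passage to squares. Since $\sum_j\E\|M_{j^2}\|_\F^2<\infty$, we have $M_{j^2}\to0$ almost surely. Under Assumption \ref{noise}, $\|E_iK_i^*\|_\F\leqslant c\delta$. Thus, for $j^2\leqslant N<(j+1)^2$,
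\[
\|M_N\|_\F\leqslant\|M_{j^2}\|_\F+2c\delta/j\to0.
\]

ii) Each entry of $M_N$ is conditionally Gaussian. Its square therefore exceeds $c_1\rho^2/(nrN)$ with probability at most $2e^{-\rho^2/2}$, for any $\rho\geqslant0$. Take $\rho=c_2+\tau$. A union bound over the entries gives
\[
\Pr\Big\{\|M_N\|_\F^2>\frac{c_1\rho^2}{N}\Big\}
\leqslant2nr\,e^{-(c_2^2+\tau^2)/2}=e^{-\tau^2/2},
\]
which implies the claim.

iii) By \eqref{identity}, $\hat G_N-G-M_N$ is the average of the matrices
\[
E_i(K_i-K_i^*)=E_iL_i^{-1}(L_i^*-L_i)K_i^*.
\]
Since $|L_i^*-L_i|\leqslant\delta$, their entries are at most $s^3\gamma\aM^2\delta^2$ in absolute value. Multiplying by $\sqrt{nr}$ gives the bound. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{lower}}
With zero noise, Lemma \ref{lem} gives $G_i=G$. Now take $w=0$ and $e=\eta u^*$ with $\eta=\delta/\uM$, which is admissible. This leaves $Y_i$ unchanged and multiplies the input rows of $L_i^*$ by $1+\eta$. Hence $K_i=K_i^*/(1+\eta)$ and $G_i=G/(1+\eta)$. In every batch, the distance between the two estimates is
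\[
\frac{\eta}{1+\eta}\|G\|_\F=\frac{\delta\|G\|_\F}{\uM+\delta}.
\]
Using these two outcomes in \eqref{DN} gives the bound on $D_N$. Using them in all batches gives the bound on $J_N$. \hfill$\blacksquare$

\begin{thebibliography}{11}

\bibitem{mhz}
X.~Mao, J.~He, and C.~Zhao, ``System identification with variance minimization via input design,'' arXiv:2202.01102, 2022.

\bibitem{kailath}
T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{sbr}
M.~Simchowitz, R.~Boczar, and B.~Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' arXiv:1902.00768, 2019.

\bibitem{blmy}
A.~Bakshi, A.~Liu, A.~Moitra, and M.~Yau, ``A new approach to learning linear dynamical systems,'' arXiv:2301.09519, 2023.

\bibitem{mwrd}
I.~Markovsky, J.~C. Willems, P.~Rapisarda, and B.~L.~M. De~Moor, ``Data driven simulation with application to system identification,'' in \emph{16th IFAC World Congress}, 2005, pp. 970--975.

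\bibitem{yis}
M.~Yin, A.~Iannelli, and R.~S. Smith, ``Data-driven prediction with stochastic data: Confidence regions and minimum mean-squared error estimates,'' arXiv:2111.04789, 2021.

\bibitem{bkma}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~4, pp. 1702--1717, 2021.

\bibitem{iys}
A.~Iannelli, M.~Yin, and R.~S. Smith, ``Experiment design for impulse response identification with signal matrix models,'' arXiv:2012.08126, 2020.

\bibitem{kmo}
F.~Kaviani, I.~Markovsky, and H.~R. Ossareh, ``Uncertainty quantification of data-driven output predictors in the output error setting,'' arXiv:2404.15098, 2024.

\bibitem{dtt}
M.~A. Dahleh, T.~V. Theodosopoulos, and J.~N. Tsitsiklis, ``The sample complexity of worst-case identification of FIR linear systems,'' \emph{Systems \& Control Letters}, vol.~20, pp. 157--166, 1993.

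\bibitem{soderstrom}
T.~S\"oderstr\"om, ``Errors-in-variables methods in system identification,'' \emph{Automatica}, vol.~43, no.~6, pp. 939--958, 2007.

\end{thebibliography}

\end{document}
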